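# Deterministic Column Selection of Optimal Size for Ridge Spectral Approximation and Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A subset of the columns of a data matrix is a useful sketch when it satisfies an additive-multiplicative spectral bound. McCurdy (2018) obtained this bound deterministically by thresholding ridge leverage scores, with a guarantee on the number of columns when the scores follow a power law. We determine how many weighted columns the two-sided bound requires for every spectrum, regularization parameter and accuracy. The answer is an explicit sum over the spectrum. A deterministic polynomial-time algorithm attains it on every matrix, and for each spectrum there is a matrix on which it is optimal up to an absolute constant, unless the empty subset is already accurate to $2\epsilon$. Up to a constant, the sum never exceeds the earlier worst-case bounds, and it can be much smaller. If the squared singular values decay as $j^{-a}$, the dimension-free dependence on the accuracy falls from $\epsilon^{-2}$ to $\epsilon^{-2/a}$. We also show that the $(1+\epsilon)$ risk bound stated for ridge regression after thresholding can fail, and we achieve that bound with the optimal number of weighted columns.

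## 1 Introduction

Ridge leverage scores measure how much a feature contributes to a data matrix after its weak directions have been damped. For a sample-by-feature matrix $A\in\mathbb R^{n\times d}$ with columns $a_l$, and for $\lambda>0$, the scores are
$$\bar\tau_l=a_l^T(AA^T+\lambda I)^{-1}a_l .$$
They originate with Alaoui and Mahoney (2015). Cohen, Musco and Musco (2017) connected them to rank-$k$ approximation through the choice
$$\lambda=\lambda_k(A):=\|A-A_k\|_F^2/k,$$
for which their sum $\bar t$ is at most $2k$. They showed that $O(k\log(k/\delta)/\epsilon^2)$ randomly sampled and rescaled columns form a matrix $C$ that satisfies, with probability $1-\delta$,
$$(1-\epsilon)AA^T-\epsilon\lambda I\preceq CC^T\preceq(1+\epsilon)AA^T+\epsilon\lambda I. \tag{1}$$

McCurdy (2018), building on Papailiopoulos et al. (2014), removed the randomness. The resulting deterministic ridge leverage score (DRLS) algorithm discards the columns of smallest score while their total stays below $\epsilon$. Theorem 1 of that paper gives Eqn. 1, with no weights and with the upper bound $CC^T\preceq AA^T$. The paper then uses Eqn. 1 to compare sizes with random sampling, assuming that the sorted scores follow a power law. Without that assumption, DRLS can keep almost every column.

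With weights, three general bounds are available for Eqn. 1.

- Cohen, Nelson and Woodruff (2016) extend the method of Batson et al. (2012) to stable rank. This gives $O(k/\epsilon^2)$ columns deterministically.
- The covariance coresets of Karnin and Liberty (2019), applied to $(AA^T+\lambda I)^{-1/2}A$ after splitting columns into pieces of comparable norm, show that $O(k\sqrt n/\epsilon)$ columns suffice.
- Carathéodory's theorem gives $CC^T=AA^T$ with $O(n^2)$ columns.

These bounds use at most the largest value and the sum of the regularized spectrum.

The principal application in McCurdy (2018) is ridge regression. Let $y=Ax^*+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$. The ridge fit with design $M$, and its risk, are
$$\hat y_M=MM^T\big(MM^T+\lambda_k(M)I\big)^{-1}y,\qquad \mathcal R(\hat y_M)=\tfrac1n\mathbb E\|\hat y_M-Ax^*\|^2 .$$
Theorem 4 there states that $\mathcal R(\hat y_C)\le(1+O(\epsilon))\mathcal R(\hat y_A)$ for DRLS. Paul and Drineas (2016) state a relative risk bound for $O(n/\epsilon^2)$ weighted features. Spectral approximation does control a standard upper bound on the risk (Avron et al., 2017). It does not control the ratio of the true risks, as Theorem 4 and Section 4 below show.

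### 1.1 Contributions

Let $g_1\ge\dots\ge g_n\ge 0$ be the eigenvalues of $AA^T$ and put $h_j=g_j/(g_j+\lambda)$, so that $\sum_jh_j=\bar t$. Define
$$N_j=\max_{1\le i\le j}\ \min\Big\{i,\ \frac{h_ih_j}{\epsilon^2}\Big\},\qquad N=\sum_{j=1}^nN_j. \tag{2}$$
Our main result is that $\Theta(N)$ columns are sufficient for Eqn. 1, and necessary in the worst case over matrices with the given spectrum (Theorems 1 and 2). We also find the optimal size for relative risk, jointly in $n$, $k$ and $\epsilon$ (Theorems 3 and 4). Table 1 summarizes the results.

**Table 1.** Numbers of columns. The theorems give the parameter ranges.

| Guarantee | Earlier work | This paper |
|---|---|---|
| Eqn. 1, given spectrum | $O(\min\{h_1\bar t/\epsilon^2,\ \bar t\sqrt n/\epsilon,\ n^2\})$ | $\Theta(N)$ |
| Eqn. 1, worst spectrum | $O(\min\{k/\epsilon^2,\ k\sqrt n/\epsilon,\ n^2\})$ | matching lower bound |
| Eqn. 1, $g_j\propto j^{-a}$, large $n$ | $O(k/\epsilon^2)$ | $\Theta(k^{2-1/a}\epsilon^{-2/a})$ |
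| Risk ratio $1+\epsilon$ | $O(n^2)$, by exact matching | $\Theta(\min\{n^2,\ nk+(n+k\sqrt n)/\epsilon\})$ |

The algorithm matches a staircase-shaped set of entries of the Gram matrix exactly, in its eigenbasis, and approximates the rest. The approximation step adapts the partial coloring method of Reis and Rothvoss (2020), in the deterministic form of Pesenti and Vladu (2023) and Lau et al. (2025), with a moving barrier as in Batson et al. (2012). Exact linear constraints in this method appear in Jambulapati et al. (2024) and Lau et al. (2025). Babecki et al. (2023) study graph sparsifiers that keep some eigenpairs exactly. Our additions are the staircase, the treatment of the entries outside it without a logarithmic loss, a dimension-free potential that also controls the Frobenius error, and the lower bounds.

Unlike DRLS, our algorithm uses weights and gives the two-sided bound. Section 4 shows that a size independent of $n$ and $d$ is impossible otherwise. Our algorithm is also much slower than DRLS. One can run both and keep the smaller output, since both satisfy Eqn. 1.

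### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A_k$ for the best rank-$k$ approximation of $A$, and $\mathbf 1$ for the all-ones vector. Let $G=AA^T=U\operatorname{diag}(g)U^T$ with $U$ orthogonal. The projector onto the coordinates in a set $S$ is $P_S$.

A *weighted column subset* $C$ has the columns $\sqrt{w_l}\,a_l$ with $w_l>0$, for some $w\in\mathbb R^d_{\ge0}$. Put $b_l=U^T(G+\lambda I)^{-1/2}a_l$. Then $\sum_lb_lb_l^T=\operatorname{diag}(h)$, and Eqn. 1 is equivalent to
$$\|E\|\le\epsilon,\qquad E=\sum_l(w_l-1)b_lb_l^T. \tag{3}$$
Running times count exact real operations and symmetric eigendecompositions.

## 2 Deterministic Column Selection with Pinned Entries

### 2.1 The Reweighting Step

**Lemma 1** (*Reweighting under exact constraints*). Let $F_1,\dots,F_d$ be positive semidefinite, with $\|\sum_lF_l\|\le\rho$ and $\sum_l\operatorname{tr}F_l\le\tau$. Let $L\in\mathbb R^{q\times d}$ and $\nu\ge1$. A deterministic polynomial-time algorithm finds $w\ge0$ with at most $\max\{8(q+3),300^2\nu\}$ nonzero entries, such that $Lw=L\mathbf 1$ and $D=\sum_l(w_l-1)F_l$ satisfies
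$$\operatorname{tr}D=0,\qquad\|D\|\le\sqrt{\rho\tau/\nu}+\tau/\nu,\qquad\|D\|_F^2\le\tau^2/\nu .$$

### 2.2 The Selection Algorithm

**Algorithm 1.** The inputs are $A$, $\lambda$ and $\epsilon$.

1. Compute $h_j$, $b_l$ and $N$. If $h_1\le\epsilon$, return the empty subset.
2. Call a pair $i\le j$ *pinned* if $h_ih_j\ge\epsilon^2i$. Let $r$ be the largest $i$ for which $(i,i)$ is pinned. Put $t=\epsilon\sqrt r$ and $T=\{r+1,\dots,n\}$.
3. Split $\{1,\dots,r\}$ into the classes $I_\kappa=\{i\le r:2^{-\kappa-1}<h_i\le2^{-\kappa}\}$. Let $J_\kappa$ be the set of $j\in T$ such that $(i,j)$ is unpinned for some $i\in I_\kappa$.
4. For each $l$, with $Z=b_lb_l^T$, form
$$B_l=P_TZP_T+\sum_\kappa\big(P_{I_\kappa}ZP_{J_\kappa}+P_{J_\kappa}ZP_{I_\kappa}\big),$$
$$M_l=P_TZP_T+\sum_\kappa\Big(2^\kappa t\,P_{I_\kappa}ZP_{I_\kappa}+\frac1{2^\kappa t}P_{J_\kappa}ZP_{J_\kappa}\Big).$$
5. Apply Lemma 1 to $F_l=\frac12(M_l+B_l)\oplus\frac12(M_l-B_l)$ with $\nu=400N$, under the constraints $E_{ij}=0$ for all pinned pairs. Return the resulting weighted column subset.

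## 3 Approximation Guarantees

**Theorem 1** (*Additive-Multiplicative Spectral Bound*). For every $A\in\mathbb R^{n\times d}$, $\lambda>0$ and $\epsilon>0$, Algorithm 1 returns in polynomial time a weighted subset of $O(N)$ columns that satisfies Eqn. 1. The implied constant is absolute.

No condition is placed on the leverage scores. The next result shows that no better bound can be stated in terms of the singular values.

**Theorem 2** (*Optimality for Every Spectrum*). Fix $g_1\ge\dots\ge g_n\ge0$, $\lambda>0$ and $\epsilon>0$ with $h_1\ge2\epsilon$. There is a matrix $A$ such that $AA^T$ has these eigenvalues and every weighted column subset satisfying Eqn. 1 has at least $N/520$ columns.

Some condition on $h_1$ is needed, since no columns are required when $h_1\le\epsilon$. Maximizing over spectra shows that each of the three earlier bounds is sharp in its own range.

**Corollary 1** (*Worst-Case Size*). Let $k\le n/2$, $0<\epsilon\le1/6$ and $\lambda=\lambda_k(A)$. Over matrices with $n$ rows and rank greater than $k$, the worst-case number of weighted columns needed for Eqn. 1 is $\Theta(\min\{k/\epsilon^2,\ k\sqrt n/\epsilon,\ n^2\})$.

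For regression we pin whole rows of the Gram matrix instead. This removes the multiplicative error from Eqn. 1.

**Theorem 3** (*Approximate Ridge Regression*). Let $\operatorname{rank}A>k$ and $0<\epsilon\le1$, and put
$$N_{\rm risk}=\min\Big\{n^2,\ nk+\frac{n+k\sqrt n}{\epsilon}\Big\}.$$
A deterministic polynomial-time algorithm finds a weighted subset $C$ of $O(N_{\rm risk})$ columns with $\lambda_k(C)>0$ and
$$\mathcal R(\hat y_C)\le(1+\epsilon)\mathcal R(\hat y_A)\qquad\text{for all }x^*\in\mathbb R^d\text{ and }\sigma>0. \tag{4}$$
The same $C$ satisfies $\|CC^T-AA^T\|\le\epsilon\lambda_k(A)$, and its column space contains that of $A_k$. For every rank-$k$ orthogonal projector $X$,
$$\big|\,\|C-XC\|_F^2-\|A-XA\|_F^2\,\big|\le\epsilon\|A-A_k\|_F^2 .$$

Thus one subset provides the spectral, column subset selection, projection-cost and risk guarantees together. Its size does not depend on $d$ or on the condition number.

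**Theorem 4** (*Optimality for Ridge Regression*). Let $k\le n/20$ and $0<\epsilon\le1$. There is a matrix with $n$ rows and rank greater than $k$ for which every weighted column subset with $\lambda_k(C)>0$ that satisfies Eqn. 4 has $\Omega(N_{\rm risk})$ columns.

In particular, no number of columns depending only on $k$ and $\epsilon$ ensures Eqn. 4. The last theorem evaluates Eqn. 2 under a power law for the spectrum. The scores may still be arbitrary.

**Theorem 5** (*Spectral Power-law Decay*). Let $g_j=g_1j^{-a}$ with $g_1>0$ and $a>1$. Let $n\ge2k$, $\lambda=\lambda_k(A)$ and $\epsilon\le k^{-1/2}$. Then
$$N=O_a\big(k^{2-1/a}\epsilon^{-2/a}\big).$$
This is the exact order of $N$ when $n\ge2k(k\epsilon^2)^{-1/a}$.

The saving over $k/\epsilon^2$ is a factor of $(k\epsilon^2)^{-(1-1/a)}$.

## 4 An Illustration

Consider a matrix familiar from lower bounds for column subset selection (Boutsidis et al., 2011),
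$$A=\begin{pmatrix}\alpha\mathbf 1^T\\ I_d\end{pmatrix},\qquad\alpha\ge1,\quad k=1.$$
Its squared singular values are $d\alpha^2+1$ and $1$, the latter $d-1$ times, so $\lambda=d-1$.

The columns are linearly independent, so $CC^T\preceq AA^T$ forces every $w_l\le1$. The top left entry of Eqn. 1 gives $\sum_lw_l\ge(1-2\epsilon)d$. Any unweighted or one-sided solution therefore keeps at least $(1-2\epsilon)d$ columns. Algorithm 1 keeps $O(\epsilon^{-2})$.

This matrix is also a counterexample to Theorem 4 of McCurdy (2018). All scores are equal and at most $2/d$, so DRLS discards some column $l$ when $d>2/\epsilon$. Take $x^*=\mathbf 1/\sqrt d$. Coordinate $l+1$ of $\hat y_C$ is zero, while that of $Ax^*$ is $d^{-1/2}$. Hence $n\mathcal R(\hat y_C)\ge1/d$. By Eqn. 5 below,
$$n\mathcal R(\hat y_A)\le\lambda^2/g_1+2\sigma^2\le d/\alpha^2+2\sigma^2 .$$
The ratio is unbounded as $\alpha\to\infty$ and $\sigma\to0$. The proof in that paper passes from $M\preceq cI$ to $M^2\preceq c^2I$, which also requires $M\succeq-cI$.

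## 5 Proofs

### 5.1 Brief Review

We use Cauchy interlacing and the inequalities of Weyl and Ky Fan. On positive definite matrices, the square root preserves the Loewner order and the inverse reverses it.

Let $f(x)=x^2/(1+x)^2$. For a design $M$, put $S=MM^T/\lambda_k(M)$. The bias-variance decomposition is
$$n\mathcal R(\hat y_M)=\|(I+S)^{-1}Ax^*\|^2+\sigma^2\operatorname{tr}f(S). \tag{5}$$

Suppose $\lambda=\lambda_k(A)=1$, so that $\sum_{i>k}g_i=k$. Then $\bar t\le k+k$. Also $\bar t\ge k/2$: use the first $k$ terms if $g_k\ge1$, and the remaining terms otherwise. By Cauchy–Schwarz, the variance term $V=\operatorname{tr}f(G)=\sum_ih_i^2$ satisfies
$$k^2/(4n)\le V\le2k. \tag{6}$$

### 5.2 Proof of Lemma 1

We first show how to remove a quarter of the terms.

**Lemma 2.** Let $F_1,\dots,F_m$ be positive semidefinite of order $n$, with sum $M$, and write $F(x)=\sum_lx_lF_l$. Put $\rho=\|M\|$ and $\tau=\operatorname{tr}M$. Let $\mathcal L\subseteq\mathbb R^m$ be a subspace of codimension at most $m/8-2$. In deterministic polynomial time one can find $x\in\mathcal L\cap[-1,1]^m$ with at least $m/4$ entries equal to $-1$ and
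$$\|F(x)\|\le40\sqrt{\rho\tau/m},\qquad\|F(x)\|_F\le40\tau/\sqrt m .$$

*Proof.* It suffices to make at least $m/2$ entries equal to $\pm1$, since we may replace $x$ by $-x$. Call such entries frozen. If $M=0$, any vertex of $\mathcal L\cap[-1,1]^m$ works. Otherwise scale so that $\rho=1$, and hence $1\le\tau\le n$.

*The potential.* For symmetric $Y$ with $\|Y\|<1$, put $R_\pm=(I\mp Y)^{-1}$ and
$$\Psi(Y)=\operatorname{tr}\big[Y^2(I-Y^2)^{-1}\big]=\tfrac12\operatorname{tr}(R_++R_-)-n,\qquad Q=\operatorname{tr}\big[Y^2(I-Y^2)^{-2}\big].$$
Its derivatives at $Y$ satisfy
$$\Psi'[Y]=2Q,\qquad\Psi''[Z,Z]=\sum_\pm\operatorname{tr}(R_\pm ZR_\pm^2Z)\ge0 .$$
Let $u_0=20\sqrt{\tau/m}$, $u(x)=u_0(1+\|x\|^2/m)$ and $Y(x)=F(x)/u(x)$. On the cube, $u_0\le u\le2u_0$. Starting from $x=0$, we maintain
$$\|Y(x)\|<1,\qquad\Psi(Y(x))\le\tau\|x\|^2/m. \tag{7}$$
These imply $\|F(x)\|\le2u_0$ and $\|F(x)\|_F^2\le4u_0^2\tau$, which are the required bounds.

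*The direction.* Suppose fewer than $m/2$ entries are frozen. Let $\mathcal H$ be the positive semidefinite matrix of the form $y\mapsto\Psi''[F(y),F(y)]$. Since $\operatorname{tr}(XX')\le\operatorname{tr}X\operatorname{tr}X'$ for positive semidefinite matrices,
$$\mathcal H_{ll}\le\operatorname{tr}\big[F_l(R_++R_-)\big]\cdot\operatorname{tr}\big[F_l(R_+^2+R_-^2)\big].$$
Checking eigenvalue by eigenvalue gives
$$R_++R_-=2I+2Y^2(I-Y^2)^{-1},\qquad R_+^2+R_-^2\preceq2I+6Y^2(I-Y^2)^{-2}.$$
Using $M\preceq I$, $\Psi\le\tau$ and Cauchy–Schwarz, we obtain
$$\sum_l\sqrt{\mathcal H_{ll}}\le\Lambda:=\sqrt{8\tau(\tau+3Q)} .$$

Discard the frozen indices and the at most $m/4$ indices with $\sqrt{\mathcal H_{ll}}>4\Lambda/m$. On the remaining indices, $\mathcal H$ has trace at most $4\Lambda^2/m$. The vectors $y\in\mathcal L$ supported there with $y\perp x$ and $\Psi'[F(y)]=0$ form a space of dimension at least $m/8$. This space therefore contains a unit vector $y$ with
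$$y^T\mathcal Hy\le32\Lambda^2/m^2=256\,\tau(\tau+3Q)/m^2 .$$

*The step.* Write $Y=Y(x)$ and $u=u(x)$, and put $\psi(\eta)=\Psi(Y(x+\eta y))$. Since $y\perp x$,
$$Y(x+\eta y)=\frac{Y+\eta F(y)/u}{1+u_0\eta^2/(mu)} . \tag{8}$$
Thus $\psi'(0)=0$ and
$$\psi''(0)=\frac{y^T\mathcal Hy}{u^2}-\frac{4u_0Q}{mu}\le\frac{0.64(\tau+3Q)-2Q}{m}\le\frac\tau m .$$

We next bound the Taylor remainder. We have $-M\preceq F(y)\preceq M$ and $u\ge m^{-1/2}$. So the first three derivatives of Eqn. 8 have norm $O(\sqrt m)$ for $0\le\eta\le1$. From $\Psi(Y)\le n$ we get $1-\|Y\|\ge1/(4n)$. The resolvents therefore have norm at most $8n$ for $\eta\le c/(n\sqrt m)$, where $c$ is a small absolute constant.

Each of the boundedly many terms of $\psi'''$ is the trace of a product of at most four resolvents and at most three derivatives. Hence $|\psi'''|=O(n^5m^{3/2})$ on this interval. With $\eta_0=c'/(n^5m^3)$ for a small absolute $c'$, Taylor's theorem gives
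$$\psi(\eta)\le\psi(0)+\tau\eta^2/m\qquad(0\le\eta\le\eta_0).$$
This preserves Eqn. 7, because $\|x+\eta y\|^2=\|x\|^2+\eta^2$.

Take the largest $\eta\le\eta_0$ that stays in the cube. Each step freezes an entry or increases $\|x\|^2$ by $\eta_0^2$, so there are at most $m+m/\eta_0^2$ steps. ∎

To prove Lemma 1, start with $w=\mathbf 1$. While the support size $m$ exceeds $\max\{8(q+3),300^2\nu\}$, apply Lemma 2 to the matrices $w_lF_l$ on the support, and replace $w_l$ by $w_l(1+x_l)$. Take $\mathcal L$ to be the space of $x$ for which this update changes neither $Lw$ nor $\sum_lw_l\operatorname{tr}F_l$. Its codimension is at most $q+1\le m/8-2$.

Each round multiplies the support size by at most $3/4$. Summing over rounds,
$$\sum\frac{40}{\sqrt m}\le\frac{40}{1-\sqrt{3/4}}\cdot\frac1{300\sqrt\nu}\le\frac1{\sqrt\nu}.$$
This proves the Frobenius bound. Let $e$ be the largest value of $\|\sum_l(w_l-1)F_l\|$ during the process. Every current sum has norm at most $\rho+e$, so $e\le\sqrt{(\rho+e)\tau/\nu}$. Solving gives $e\le\sqrt{\rho\tau/\nu}+\tau/\nu$. ∎

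### 5.3 Proof of Theorem 1

If $h_1\le\epsilon$, then $w=0$ satisfies Eqn. 3. Otherwise $r\ge1$, and we have four facts.

1. If $(i,j)$ is pinned, then $i\le N_j$. So at most $N$ pairs are pinned.
2. All pairs $i\le j\le r$ are pinned. So $N\ge1$ and $r^2\le2N$.
3. If $(i,j)$ is unpinned, then $h_ih_j\le\epsilon^2\min\{i,N_j\}$.
4. If $j>r$, then $h_j\le2\epsilon^2\min\{r,N_j\}/t$.

The first three follow from the definitions. For the fourth, $h_j<\epsilon\sqrt{r+1}\le2t$ and $h_r\ge t$. Therefore
$$\frac{th_j}{2\epsilon^2}\le\min\Big\{r,\frac{h_rh_j}{\epsilon^2}\Big\}\le N_j .$$

For vectors $p,q$ and $s>0$ we have $\pm(pq^T+qp^T)\preceq spp^T+s^{-1}qq^T$. Hence $\pm B_l\preceq M_l$, and $F_l\succeq0$. Put $M=\sum_lM_l$. Then $\sum_lF_l$ has norm at most $\|M\|$ and trace $\operatorname{tr}M$.

Since $\sum_lb_lb_l^T$ is diagonal, so is $M$. For $i\in I_\kappa$ we have $M_{ii}=2^\kappa th_i\le t$. For $j\in J_\kappa$, Fact 3 gives $2^{-\kappa}h_j\le2\epsilon^2\min\{r,N_j\}$. A sum of distinct powers of two is at most twice its largest term. With Fact 4, this gives for $j>r$
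$$M_{jj}=h_j+\frac1t\sum_{\kappa:\,j\in J_\kappa}2^{-\kappa}h_j\le\frac{6\epsilon^2}{t}\min\{r,N_j\}.$$
Using $t^2=\epsilon^2r$ and Fact 2,
$$\|M\|\le6t,\qquad\operatorname{tr}M\le rt+6\epsilon^2N/t\le8\epsilon^2N/t .$$
By Fact 1, Lemma 1 returns $O(N)$ columns. As $t\ge\epsilon$, its error satisfies
$$\|D\|\le\sqrt{48/400}\,\epsilon+\frac{8\epsilon^2}{400t}<\frac\epsilon2 .$$

The matrix $B_l$ agrees with $b_lb_l^T$ on $T\times T$, on each $I_\kappa\times J_\kappa$, and on the transposes of these blocks. It is zero elsewhere. Every other position belongs to a pinned pair, so $E$ is zero there too. Thus $E=\sum_l(w_l-1)B_l$, which is the difference of the two diagonal blocks of $D$. Hence $\|E\|\le2\|D\|<\epsilon$. ∎

### 5.4 Proof of Theorem 2

We choose orthonormal vectors $v_1,\dots,v_n$ and let row $i$ of $A$ be $\sqrt{g_i}\,v_i^T$. With $U=I$ and $W=\operatorname{diag}(w)$,
$$E_{ij}=\sqrt{h_ih_j}\,(v_i^TWv_j-\delta_{ij}).$$
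The vectors are built in blocks on disjoint sets of coordinates. Any vector left unspecified is a new coordinate vector.

#### 5.4.1 One block

Let $I,J$ be disjoint nonempty index sets, and put $p=|I|$. Let $\gamma_j\in(0,1]$ for $j\in J$, with sum $\Gamma$. Assume
$$h_i\ge2\epsilon,\qquad h_ih_j\ge\epsilon^2p\gamma_j\qquad(i\in I,\ j\in J).$$
We construct a block on the coordinates $I\times J$ in which Eqn. 3 forces at least $p\Gamma/16$ nonzero weights.

Put $\pi_j=\gamma_j/\Gamma$ and $u=(\sqrt{\pi_j})_{j\in J}$, and let $\Pi$ project onto $u^\perp$. Let $J'$ be $J$ with one index of smallest $\gamma_j$ removed. Diagonalize the compression of $\operatorname{diag}(\gamma)$ to $u^\perp$. By interlacing, its orthonormal eigenvectors can be labelled $(q_j)_{j\in J'}$ so that
$$\sum_{j\in J'}\gamma_jq_jq_j^T\succeq\Pi\operatorname{diag}(\gamma)\Pi .$$
Set $v_i=e_i\otimes u$ for $i\in I$, and $v_j=p^{-1/2}\mathbf 1\otimes q_j$ for $j\in J'$. These vectors are orthonormal.

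Fix $i\in I$. Put $x=(w_{ij}\sqrt{\pi_j})_{j\in J}$ and $\bar w=u^Tx=v_i^TWv_i$. Since $|E_{ii}|\le\epsilon$, we have $\bar w\ge1/2$. Row $i$ of $E$ has norm at most $\epsilon$, and $v_i^TWv_j=p^{-1/2}q_j^Tx$ for $j\in J'$. Therefore
$$1\ge\sum_{j\in J'}\gamma_j(q_j^Tx)^2\ge\Gamma\sum_{j\in J}\pi_j^2(w_{ij}-\bar w)^2 .$$
Let $S=\{j:w_{ij}>0\}$. If $|S|\le\Gamma/2$, then $\sum_{j\in S}\pi_j\le1/2$, so
$$\sum_{j\in S}\pi_j(w_{ij}-\bar w)=\bar w\Big(1-\sum_{j\in S}\pi_j\Big)\ge\frac14 .$$
Cauchy–Schwarz then gives $1\ge\Gamma/(16|S|)$. In either case $|S|\ge\Gamma/16$. Summing over $i$ proves the claim.

#### 5.4.2 Small terms

Use one block, with $I=\{1\}$, $J=\{j\ge2:h_j>0\}$ and $\gamma_j=\min\{1,h_1h_j/\epsilon^2\}$. If $J$ is empty, omit the block and put $\Gamma=0$. At least one column is always needed, because $h_1>\epsilon$. Since $\gamma_j\ge\min\{1,N_j\}$, the number of columns is at least
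$$\max\Big\{1,\frac\Gamma{16}\Big\}\ge\frac{1+\Gamma}{17}\ge\frac1{136}\sum_{j:\,N_j<8}N_j .$$

#### 5.4.3 Large terms

We now build a second matrix. For $R=4,8,16,\dots$, let $J_R$ consist of the even $j$ with $R\le N_j<2R$. If $J_R$ is nonempty, let $I_R$ consist of the $R/4$ odd integers in $(R/2,R]$. All these sets are disjoint.

If $j\in J_R$, Eqn. 2 gives $R\le j$ and $h_Rh_j\ge\epsilon^2R$. For $i\in I_R$ it follows that $h_i^2\ge h_ih_j\ge\epsilon^2R\ge4\epsilon^2$. So we may use all the blocks $(I_R,J_R)$ at once, with $\gamma_j=1$. The number of columns is at least
$$\sum_R\frac{R\,|J_R|}{64}\ge\frac1{128}\sum_{j\text{ even},\ N_j\ge4}N_j\ge\frac1{384}\sum_{j:\,N_j\ge8}N_j .$$
The last step uses $N_{j-1}\ge N_j/2$ when $N_j\ge8$, which follows by replacing the maximizing pair $(i,j)$ with $(i-1,j-1)$.

One of the two matrices therefore needs at least $N/(136+384)$ columns. ∎

### 5.5 Proof of Corollary 1

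We have $N_j\le n$ and $N_j\le h_1h_j/\epsilon^2$. A minimum is at most the geometric mean, and $ih_i\le\bar t$, so also $N_j\le\sqrt{\bar th_j}/\epsilon$. Summing gives
$$N\le\min\{h_1\bar t/\epsilon^2,\ \bar t\sqrt n/\epsilon,\ n^2\}.$$
The upper bound follows from $\bar t\le2k$.

For the lower bound, put $R=\min\{n/2,\ k/(6\epsilon\sqrt n)\}$ and $r=\max\{k,\lfloor R\rfloor\}$, so that $R/2\le r\le n/2$. Take $g_i=1/r$ for $i\le r$ and $g_j=1/n$ for $j>r$. Then $\lambda\le2/k$, so $h_r\ge k/(3r)\ge2\epsilon$ and $h_n\ge k/(3n)$. Taking $i=r$ in Eqn. 2 gives
$$N\ge\frac n2\min\Big\{r,\frac{k^2}{9rn\epsilon^2}\Big\}.$$
If $r>k$, then $r\le R$ and the minimum equals $r$. In this case and in the case $r=k$, we get $N\ge\min\{nR/4,\ k/(18\epsilon^2)\}$. Now apply Theorem 2. ∎

### 5.6 Proof of Theorem 3

Constraining every entry of the Gram matrix in Lemma 1 gives $CC^T=G$ with $O(n^2)$ columns. It remains to achieve the second term of $N_{\rm risk}$.

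Scale so that $\lambda_k(A)=1$. Put $\delta=\epsilon/8$ and $r=\max\{2k,\lceil k/(\delta\sqrt n)\rceil\}$. We may assume $r<n$, since otherwise $N_{\rm risk}=\Omega(n^2)$. Let $P$ project onto the span of the last $n-r$ columns of $U$. Write
$$\tilde G=CC^T,\qquad\Delta=\tilde G-G,\qquad K=I+G,\qquad\tilde K=I+\tilde G .$$

Apply Lemma 1 to $F_l=Pa_la_l^TP$ with $\nu=9rn+4n/\delta$, under the $rn+1$ linear constraints
$$\Delta(I-P)=0,\qquad\operatorname{tr}(GK^{-3}\Delta)=0. \tag{9}$$
The number of columns is $O(rn+n/\delta)$, as required. We may take $\tau=k$ and $\rho=2k/r$, because $g_{r+1}\le k/(r+1-k)$. By symmetry, $\Delta=P\Delta P=D$. Using Eqn. 6,
$$\operatorname{tr}\Delta=0,\qquad\|\Delta\|\le\frac{\sqrt2\,k}{3r\sqrt n}+\frac k{9rn}\le\delta,\qquad\|\Delta\|_F^2\le\frac{\delta k^2}{4n}\le\delta V .$$

This proves the spectral statement. The top $k$ eigenpairs of $G$ are eigenpairs of $\tilde G$, which proves the column space statement. The difference of projection costs is $-\operatorname{tr}(X\Delta)$, of absolute value at most $k\delta$.

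The sum of the $k$ largest eigenvalues of $\tilde G$ exceeds that of $G$ by an amount in $[0,k\delta]$, and the traces agree. Hence $\mu=\lambda_k(C)$ lies in $[1-\delta,1]$.

*Bias.* Since $\mu\le1$ and $\tilde K^{-1}=(I-\tilde K^{-1}\Delta)K^{-1}$, every vector $z$ satisfies
$$\|(I+\tilde G/\mu)^{-1}z\|\le\|\tilde K^{-1}z\|\le(1+\delta)\|K^{-1}z\| .$$

*Variance.* Let $H=GK^{-1}$ and
$$Z=K^{-1}-\tilde K^{-1}=K^{-1}\Delta\tilde K^{-1}=K^{-1}\Delta K^{-1}-K^{-1}\Delta\tilde K^{-1}\Delta K^{-1}.$$
Then $\|Z\|_F\le\|\Delta\|_F$. The subtracted matrix is positive semidefinite, so Eqn. 9 gives $\operatorname{tr}(HZ)\le0$. Therefore
$$\operatorname{tr}f(\tilde G)=\|H+Z\|_F^2\le(1+\delta)V .$$
Also $f(x/\mu)\le\mu^{-2}f(x)$.

By Eqn. 5, the risk ratio is at most $\max\{(1+\delta)^2,(1+\delta)/(1-\delta)^2\}\le1+\epsilon$. ∎

### 5.7 Proof of Theorem 4

Each example is scaled so that $\lambda_k(A)=1$. Let $C$ have $m$ columns. Absorb $1/\lambda_k(C)$ into the weights, and write $\tilde G=CC^T/\lambda_k(C)=\sum_lw_la_la_l^T$, with eigenvalues $\tilde g_1\ge\dots\ge\tilde g_n$. Put $K=I+G$ and $\tilde K=I+\tilde G$. Letting $\sigma\to0$ in Eqn. 4, and separately taking $x^*=0$, gives
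$$\tilde K^{-2}\preceq(1+\epsilon)K^{-2},\qquad\operatorname{tr}f(\tilde G)\le(1+\epsilon)V. \tag{10}$$
The first inequality extends from the column space of $A$ to $\mathbb R^n$, since $K$ and $\tilde K$ are the identity on its orthogonal complement.

The first two examples come from a complete bipartite graph. Take $r$ left coordinate vectors $e_i$ and $s$ right coordinate vectors $e'_j$, where $r+s\le n$. The columns are $a_{ij}=\alpha e_i-\beta e_j'$. With $g_L=s\alpha^2$ and $g_R=r\beta^2$, the nonzero eigenvalues of $G$ are:

- $g_L+g_R$, once;
- $g_L$, on the $r-1$ dimensional space of left vectors with sum zero;
- $g_R$, on the $s-1$ dimensional space of right vectors with sum zero.

The left and right principal blocks of $\tilde G$ are diagonal. Call $i$ and $j$ adjacent if $w_{ij}>0$.

#### 5.7.1 The term $nk$

Take $r=k$, $s=n-k$, $\beta=(s-1)^{-1/2}$ and $\alpha=14/\beta$. Then $\lambda_k(A)=1$. Fix a left vertex $i_0$ and put
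$$y^*=\frac1s\sum_ja_{i_0j}=\alpha e_{i_0}-\frac\beta s\sum_je_j' .$$
This vector lies in the column space of $A$ and is orthogonal to the $g_R$ eigenspace. So $\|K^{-1}y^*\|\le\sqrt2\alpha/g_L$. By Eqn. 10, $z=\tilde K^{-1}y^*$ has norm at most $\eta=2/(s\alpha)$.

Write $z_i$ and $z_j'$ for the left and right entries of $z$. At a left vertex $i\ne i_0$, the equation $\tilde Kz=y^*$ reads
$$\alpha z_i\Big(\alpha^{-2}+\sum_jw_{ij}\Big)=\sum_jw_{ij}\beta z_j' ,$$
so $|\alpha z_i|\le\beta\eta$. At a right vertex $j$ not adjacent to $i_0$, it gives
$$\frac\beta s=\beta\sum_{i\ne i_0}w_{ij}(\alpha z_i-\beta z_j')-z_j'\le2\eta\,\beta^2\sum_iw_{ij}+\eta .$$
The diagonal entry $\beta^2\sum_iw_{ij}$ of $\tilde G$ is therefore at least $\alpha\beta/4-1/2=3$.

By interlacing, $\tilde G$ has at least as many eigenvalues $\ge3$ as there are such $j$. Since $f(3)>1/2$ and $\operatorname{tr}f(\tilde G)\le4k$, there are at most $8k$ of them. This holds for every $i_0$, so
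$$m\ge k(n-9k)\ge nk/2 .$$

#### 5.7.2 The term $k\sqrt n/\epsilon$

Put $s=4\lfloor n/8\rfloor$ and $R=\min\{s/4,\ k/(404\epsilon\sqrt s)\}$. Then $Rs=\Theta(\min\{n^2,k\sqrt n/\epsilon\})$. If $R<4k$, the previous example already gives $m=\Omega(Rs)$. Otherwise let $r$ be the largest multiple of $4$ not exceeding $R$, so that $r\ge\max\{4k,R/2\}$.

Take $\alpha^2=\beta^2=c:=k/(2rs-ks-r)$. Then $\lambda_k(A)=1$ and
$$\frac k{2rs}\le c\le\frac k{rs},\qquad g_R\le g_L\le\frac14,\qquad\operatorname{tr}G=2rg_L=2sg_R .$$
Taking square roots and inverses in Eqn. 10 gives $\tilde K\succeq(1-\epsilon/2)K$. Since $\|K\|\le2$,
$$\tilde G\succeq G-\epsilon I. \tag{11}$$

We first show that many diagonal entries of $\tilde G$ are small. By Eqn. 11, $\tilde g_i\ge g_i-\epsilon$. Since $0\le f'(x)\le2x$, we have $f(g_i)-f(\tilde g_i)\le2\epsilon g_i$. With Eqn. 10 and $V\le\operatorname{tr}G$, this gives
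$$\sum_i\big(f(\tilde g_i)-f(g_i)\big)_+\le3\epsilon\operatorname{tr}G=6\epsilon rg_L=6\epsilon sg_R. \tag{12}$$
Put $\theta=100\epsilon$, which is at most $1/2$ because $R\ge4k$. As $f'(x)=2x/(1+x)^3$, we have $f(x+\theta)-f(x)\ge25\epsilon x$ for $0\le x\le1/2$.

If $\tilde g_{r/2}>g_L+\theta$, the indices $2,\dots,r/2$ contribute at least $25\epsilon rg_L/4$ to Eqn. 12, which is impossible. In the same way, the indices $r+1,\dots,r+s/4$ show that $\tilde g_{r+s/4}\le g_R+\theta$.

Call a vertex *light* if its diagonal entry in $\tilde G$ exceeds that in $G$ by at most $\theta$. Apply interlacing to the two diagonal blocks. At least $r/2$ left vertices and at least $s-r-s/4\ge s/2$ right vertices are light.

Fix a light left vertex $i$, and let $S$ be the set of light right vertices not adjacent to it. If $S$ is nonempty, put $z=e_i-|S|^{-1/2}\sum_{j\in S}e_j'$. Then $\|z\|^2=2$ and
$$z^TGz=g_L+g_R+2c\sqrt{|S|},\qquad z^T\tilde Gz\le g_L+g_R+2\theta .$$
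Eqn. 11 yields
$$\sqrt{|S|}\le101\epsilon/c\le202\epsilon rs/k\le\sqrt s/2 .$$
So every light left vertex has at least $s/4$ neighbors, and $m\ge rs/8\ge Rs/16$.

#### 5.7.3 The term $n/\epsilon$

If $k>\sqrt n/20$, this term is covered by the previous one. Otherwise take the columns proportional to $e_i-e_j$ for $1\le i<j\le n$. Scale them so that $G=g\Pi$, where $\Pi$ projects onto $\mathbf 1^\perp$ and $g=k/(n-1-k)$.

Then $V\le4k^2/n\le1/100$. Eqn. 10 forces $\tilde g_1\le1/5$, since $f(1/5)>1/50$. On $[0,1/5]$ we have $f''\ge1/2$.

Our normalization gives $\sum_{i>k}\tilde g_i=k$, and $\tilde G\mathbf 1=0$. Hence the mean $\bar g$ of $\tilde g_1,\dots,\tilde g_{n-1}$ is at least $g$. Expanding $f$ about $\bar g$,
$$(1+\epsilon)V\ge\operatorname{tr}f(\tilde G)\ge V+\tfrac14\|\tilde G-\bar g\Pi\|_F^2 .$$

The matrix $\tilde G$ is a graph Laplacian with $m$ edges and total edge weight $\omega=\operatorname{tr}\tilde G/2\ge k/2$. The squared distance from its vector of edge weights to any constant vector is at least $\omega^2\big(1/m-1/\binom n2\big)$. If $m\le\frac12\binom n2$, the off-diagonal entries alone therefore give
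$$\|\tilde G-\bar g\Pi\|_F^2\ge\omega^2/m\ge k^2/(4m).$$
It follows that $k^2/(16m)\le4\epsilon k^2/n$. In all cases $m\ge\min\{\frac12\binom n2,\ n/(64\epsilon)\}$.

The largest of the three lower bounds is $\Omega(N_{\rm risk})$. ∎

### 5.8 Proof of Theorem 5

Constants here depend only on $a$. Since $g_{2k}\le\lambda\le g_k/(a-1)$, we have $h_j=\Theta(\min\{1,(k/j)^a\})$. Put $j_0=k(k\epsilon^2)^{-1/a}\ge k$, so that $(k/j)^a/\epsilon^2=k(j_0/j)^a$.

For $j>j_0$ we use $N_j\le h_j/\epsilon^2=O(k(j_0/j)^a)$. These terms sum to $O(kj_0)$.

For $j\le j_0$ we apply $\min\{x,y\}\le x^{a/(a+1)}y^{1/(a+1)}$ with $x=i$ and $y=h_ih_j/\epsilon^2$. The powers of $i$ cancel, leaving
$$N_j=O\big(k(j_0/j)^{a/(a+1)}\big).$$
These terms also sum to $O(kj_0)$.

If $n\ge2j_0$, the choice $i=k$ gives $N_j=\Omega(k)$ for each of the at least $j_0$ indices with $k\le j\le2j_0$. Finally, $kj_0=k^{2-1/a}\epsilon^{-2/a}$. ∎
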